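\documentclass{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ave}{\mathrm{ave}}
\newcommand{\tran}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\mh}{\widehat{\mu}}

\begin{document}

\title{Hybrid M-estimators beyond the \\ spatial sign covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hybrid M-estimators of Tyler and Yi run from an ordinary M-estimator of scatter, at $\gamma=0$, to a spatial sign covariance matrix, at $\gamma=1$.
We show that the family continues to $\gamma=\infty$, and that $\gamma=1$ is the threshold past which the maximum bias of the accompanying location
estimator can be bounded independently of the dimension. For $\gamma\ge1$ and multivariate $t$ weights, the simultaneous estimators of location and
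scatter are unique, solve a single convex problem, and can have a breakdown point arbitrarily close to $1/2$. We give the leading term of the
maximum bias for symmetric data throughout the transition. At $\gamma=\infty$, the whole maximum bias curve over data with bounded covariance is the
lowest possible among estimators which resist the same amount of contamination.
\end{abstract}

\section{Introduction}

A multivariate M-estimator \cite{Maronna} consists of a weighted mean and a weighted covariance matrix, with weights that decrease with the Mahalanobis
distance. Its breakdown point is at best of order $1/q$ in dimension $q$. The spatial sign covariance matrix (SSCM) \cite{Locantore,Visuri} and its
generalizations \cite{RR} use the Euclidean distance instead, and have high breakdown points in every dimension. Tyler and Yi \cite{TY} joined the two
approaches by a family of \emph{hybrid} M-estimators. Here distances are computed from $(1-\gamma)V+\gamma I_q$, where $V$ is the estimate itself and
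$0\le\gamma\le1$, and the SSCM appears as an extreme member. The family is studied further in \cite{TYN}, and another path between the same two
endpoints is proposed in \cite{NGT}.

A high breakdown point guarantees only that the bias is finite. An outlier lying $\sqrt q$ standard deviations from the center may be no farther away
than a typical observation, and a proportion $\epsilon$ of such outliers can shift a location estimator by about $\epsilon\sqrt q$. Polynomial time
estimators which avoid this growth were found in \cite{DKKLMS,LRV}. They rest on a different principle, namely that a weighted mean can be trusted when
the largest eigenvalue of the weighted covariance matrix is small. Minimizing this eigenvalue over trimming weights is a non-convex problem, whose
stationary points can break down at $\epsilon=1/3$ \cite{ZJS}; see also \cite{ORT}. A breakdown point of $1/2$ has been reached by filtering
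\cite{HLZ,ZJS} and by iterating semidefinite programs \cite{DM}. The optimal order of the bias as $\epsilon\to1/2$ is obtained in \cite{CSS} from a
sum-of-squares relaxation, which takes $\epsilon$ and a bound on the covariance matrix as inputs.

In this paper we ask whether the hybrid family really ends at the SSCM. It does not, and the part with $\gamma>1$ leads from the first group of methods
to the second. For fixed $\epsilon$ and large $q$, the maximum bias of the hybrid location estimator is infinite when $\gamma<1$ and at least of order
$\sqrt q$ when $\gamma=1$, whatever the weight function. For every $\gamma>1$, multivariate $t$ weights make it bounded in $q$. Thus a dimension-free bias
can be had from M-estimating equations which have exactly one solution, are equivalent to an unconstrained convex minimization, and require no knowledge
of the scale of the data. At $\gamma=\infty$ the estimator is optimal, including the constant, at all levels of contamination up to its breakdown point
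simultaneously.

Section \ref{Sec:prelim} recalls the notions of bias and breakdown and the hybrid M-estimators. Section \ref{Sec:known} continues the family past
$\gamma=1$ for a known center, and section \ref{Sec:joint} treats location and scatter together. The results on bias are in section \ref{Sec:bias}, and
section \ref{Sec:conclude} contains some closing remarks.

\section{Preliminary concepts} \label{Sec:prelim}

\subsection{Bias and breakdown under contamination}

Throughout, $q\ge2$, inequalities between symmetric matrices are in the positive semidefinite order, and $\lambda_1(\cdot)$ is the largest eigenvalue.
Data sets may contain repeated points, and the \emph{frequency} of a point is the proportion of the data equal to it.

Let the good data $X=\{x_1,\ldots,x_n\}$ be joined by a set $Y$ of $m$ arbitrary points. Write $Z=X\cup Y=\{z_1,\ldots,z_N\}$, with $N=n+m$, and
$\epsilon_m=m/N$. A location statistic breaks down at $\epsilon_m$ if it is unbounded as $Y$ varies. A scatter statistic breaks down if its eigenvalues
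are not bounded away from zero and infinity. The breakdown point at $X$ \cite{DH} is the smallest such $\epsilon_m$, and is one if there is none.

To compare different dimensions we need the size of the bias. Let $\bar x$ and $S$ be the mean and the covariance matrix, with divisor $n$, of $X$, and let
$\sigma^2=\lambda_1(S)$. The \emph{maximum bias} $B(\epsilon;T)$ of a location statistic $T$ is the smallest constant $C$ such that
\begin{equation} \label{eq:B}
\|T(Z)-\bar x\|\le C\sigma \quad\mbox{for all finite $X$ and $Y$ with } \epsilon_m\le\epsilon,
\end{equation}
and is infinite if there is no such constant. This is the bounded covariance model of \cite{ZJS}, with the bound unknown. We write $B_s(\epsilon;T)$ when
$X$ is restricted to be symmetric about $\bar x$, so that $B_s\le B$. If $T$ is defined by equations having several solutions, \eqref{eq:B} is required
of each of them.

\subsection{Hybrid M-estimators}

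Let $u$ be continuous, positive and non-increasing on $(0,\infty)$, and suppose $\psi(s)=su(s)\le\kappa<\infty$. For data centered at a known point, the
hybrid M-estimator $\Vh$ of \cite{TY} solves
\begin{equation} \label{eq:hyb}
V=\frac1N\sum_{i=1}^N u(z_i^{\tran}\Sigma^{-1}z_i)\,z_iz_i^{\tran}, \qquad \Sigma=(1-\gamma)V+\gamma I_q>0,
\end{equation}
where terms with $z_i=0$ are omitted. For $0<\gamma<1$, the matrix $\Sigma$ is a penalized M-estimator \cite{OT} under the penalty
$\tr(\Sigma^{-1})+\log\det\Sigma$. For $\gamma=1$, $\Vh$ is a generalized SSCM, with $u(s)=1/s$ giving the SSCM itself. It is proved in \cite{TY} that
$\Vh$ has breakdown point one if $X$ spans $\R^q$, $\psi$ is non-decreasing, $0<\gamma\le1$ and $(1-\gamma)\kappa<1$.

\section{Continuation past the spatial sign covariance matrix} \label{Sec:known}

A cluster of outliers inflates $V$ in its own direction. When $\gamma<1$ this shortens the distances $z_i^{\tran}\Sigma^{-1}z_i$ of the outliers, which is
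the familiar masking effect, and when $\gamma=1$ it leaves them unchanged. When $\gamma>1$ it lengthens them. The next theorem shows that
\eqref{eq:hyb} remains well posed in this range, with no restriction on $\kappa$.

\begin{theorem} \label{Thrm:known}
For $1<\gamma<\infty$ and any data set, \eqref{eq:hyb} has a unique solution. It tends to the generalized SSCM as $\gamma\downarrow1$, and with
$\kappa_q=\max\{\kappa,q\}$ it satisfies
\[
\frac1N\sum_{i=1}^N u(\kappa_q\|z_i\|^2)\,z_iz_i^{\tran}\ \le\ \Vh\ <\ \frac{\gamma}{\gamma-1}\,I_q .
\]
Hence $\Vh$ has breakdown point one whenever $X$ spans $\R^q$.
\end{theorem}

\noindent\emph{Proof:}
Let $\rho(s)=\int_1^su(t)\,dt$. Equation \eqref{eq:hyb} says that $P=\Sigma^{-1}$ is a critical point of
\[
\log\det P+\frac{\gamma-1}{N}\sum_{z_i\ne0}\rho(z_i^{\tran}Pz_i)-\gamma\,\tr P .
\]
Since $\rho$ is concave, this function is strictly concave on $P>0$. Since $\rho(s)\le\kappa\max\{0,\log s\}$, it tends to $-\infty$ when an eigenvalue
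of $P$ tends to zero or to infinity. So there is exactly one critical point.

The upper bound restates $\Sigma>0$. Multiplying the definition of $\Sigma$ by $P$ and taking traces gives
$\gamma\,\tr P=q+(\gamma-1)\tr(P\Vh)\le q+(\gamma-1)\kappa$. Thus $P\le\kappa_qI_q$, which yields the lower bound. Keeping only the terms from $X$ in
that bound gives a positive definite matrix not depending on $Y$. Finally, $P\ge I_q/\gamma$, so the weights and $\Vh$ stay bounded as $\gamma\downarrow1$.
Therefore $\Sigma\to I_q$.
\hfill $\square$

\section{Simultaneous estimation of location and scatter} \label{Sec:joint}

We now estimate the center as well. To obtain scale equivariance we take $\Sigma=(1-\gamma)V+\gamma\tau I_q$, with the scale $\tau$ determined by
$\tau\,\tr(\Sigma^{-1})=\tr(\Sigma^{-1}V)=q$. The two conditions are equivalent unless $\gamma$ is $0$ or $1$. For $0<\gamma<1$ they amount to using the
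scale invariant form of the penalty, as in \cite{Wiesel}. In terms of $A=\tau\Sigma^{-1}/q$ and $r_i=z_i-\mu$, the estimating equations are
\begin{gather}
\sum_{i=1}^Nw_ir_i=0,\qquad V=\frac1N\sum_{i=1}^Nw_ir_ir_i^{\tran},\qquad w_i=u(q\,r_i^{\tran}Ar_i/\tau), \label{eq:w}\\
A\ge0,\qquad \tr A=1,\qquad \tr(AV)=\tau>0, \label{eq:tr}\\
\frac{\tau}{q}A^{-1}=(1-\gamma)V+\gamma\tau I_q\ \mbox{ if }\gamma<\infty,\qquad V\le\tau I_q\ \mbox{ if }\gamma=\infty. \label{eq:A}
\end{gather}
The condition for $\gamma=\infty$ is the limiting form of $\Sigma/\gamma>0$, and in that case $A$ may be singular. We denote a solution for $(\mu,V)$ by
$(\mh_\gamma,\Vh_\gamma)$.

Our main interest is in the weight functions
\begin{equation} \label{eq:t}
u_\alpha(s)=\frac{1}{1-\alpha+\alpha s/q},\qquad 0<\alpha<1/2 .
\end{equation}
For $\gamma=0$ these give the maximum likelihood estimators for the multivariate $t$ distribution on $q(1-\alpha)/\alpha$ degrees of freedom \cite{KT}.
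The last equation in \eqref{eq:w} becomes
\begin{equation} \label{eq:wt}
w_i\,(1-\alpha+\alpha\,r_i^{\tran}Ar_i/\tau)=1 .
\end{equation}
Averaging \eqref{eq:wt} over $i$ and using \eqref{eq:tr} shows that the numbers $p_i=w_i/N$ sum to one.

This suggests taking the weights as the unknowns. For a positive probability vector $p$ on $Z$, let $\mu_p$ and $V_p$ be the weighted mean and
covariance matrix. For $V\ge0$ and $1<\gamma<\infty$, define
\begin{equation} \label{eq:h}
h_\gamma(V)=\max\{c(A)\,\tr(AV)\,:\,A\ge0,\ \tr A=1\},\qquad c(A)=\det(qA)^{1/\{q(\gamma-1)\}} .
\end{equation}
For $\gamma=\infty$ take $c(A)=1$, so that $h_\infty(V)=\lambda_1(V)$. For $\gamma=1$ take $c(A)=1$ and allow only $A=I_q/q$, so that $h_1(V)=\tr(V)/q$.

\begin{theorem} \label{Thrm:unique}
Let $u=u_\alpha$ and $1\le\gamma\le\infty$, and suppose every point has frequency less than $1-\alpha$ in $Z$. Then \eqref{eq:w}--\eqref{eq:A} have a
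solution, and $(\mu,V,\tau)$ is unique. Moreover $(\mh_\gamma,\Vh_\gamma)=(\mu_p,V_p)$, where $p$ is the unique minimizer of
\begin{equation} \label{eq:J}
J=\alpha\log h_\gamma(V_p)-\frac1N\sum_{i=1}^N\log p_i .
\end{equation}
Under the parametrization $p_i=e^{t_i}/\sum_je^{t_j}$, $J$ is a convex function of $t\in\R^N$.
\end{theorem}

\noindent\emph{Proof:}
We first claim that, for $V\ne0$, the maximizers in \eqref{eq:h} are the matrices $A$ satisfying \eqref{eq:tr} and \eqref{eq:A}. This is clear for
$\gamma=1$. For $\gamma=\infty$ both statements say that $\tr(AV)=\lambda_1(V)$. Otherwise the maximum is attained at some $A>0$, and the logarithm of the
objective is strictly concave there. The unique maximizer is therefore characterized by $V/\tau+A^{-1}/\{q(\gamma-1)\}$ being a multiple of $I_q$.
Multiplying by $A$ and taking traces shows that the multiple is $\gamma/(\gamma-1)$, which gives \eqref{eq:A}. In all cases the maximizers form a convex
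set on which $\tau$ is constant.

Since $V_p=\sum_{i<j}p_ip_j(z_i-z_j)(z_i-z_j)^{\tran}$, we have $e^{J/\alpha}=\max_AF_A$, where
\[
F_A(t)=c(A)\Big\{\sum_{i<j}e^{t_i+t_j}(z_i-z_j)^{\tran}A(z_i-z_j)\Big\}\Big(\sum_ie^{t_i}\Big)^{1/\alpha-2}e^{-\bar t/\alpha}
\]
and $\bar t$ is the average of the $t_i$. The factor in braces is either zero or log-convex, and $1/\alpha>2$, so each $F_A$ is convex. Also
\begin{equation} \label{eq:split}
J(t)=J_0(t)+(1-2\alpha)\log\sum_ie^{t_i}-\bar t,
\end{equation}
where $J_0=\alpha\log\max_Ac(A)\{\cdots\}$ is convex. Hence $J$ is strictly convex on every line not parallel to $(1,\ldots,1)$, and in that direction $p$
does not change.

For existence, let $1-\beta$ be the largest frequency in $Z$, so that $\beta>\alpha$, and let $d_{\min}$ be the smallest distance between distinct points
of $Z$. Normalize $t$ by $\max_it_i=t_k=0$, and let $-\ell$ be the largest $t_j$ with $z_j\ne z_k$. Then $-\bar t\ge\beta\ell$, and the choice $A=I_q/q$
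gives $J_0\ge\alpha\log(d_{\min}^2/q)-\alpha\ell$. Thus
\begin{equation} \label{eq:coer}
J(t)\ge\alpha\log(d_{\min}^2/q)+\Big(1-\frac\alpha\beta\Big)\frac1N\sum_i|t_i| ,
\end{equation}
and so $J$ has exactly one minimizer $p$.

By Danskin's theorem \cite[Proposition B.25]{Bertsekas}, the subdifferential of the maximum of a compact family of convex functions, with values and
gradients jointly continuous, is the convex hull of the gradients of the members attaining the maximum. With $r_i=z_i-\mu_p$ we have
$\partial V_p/\partial t_i=p_i(r_ir_i^{\tran}-V_p)$, and therefore
\[
\alpha\,\frac{\partial\log F_A}{\partial t_i}=p_i\,(1-\alpha+\alpha\,r_i^{\tran}Ar_i/\tau)-\frac1N .
\]
On the convex set of maximizers, $F_A(t)$ and $\tau$ are constant, so the gradient is affine in $A$. Hence $t$ minimizes $J$ if and only if this gradient
vanishes for one maximizer $A$, that is, if and only if $w_i=Np_i$ solves \eqref{eq:w}--\eqref{eq:A}. We saw after \eqref{eq:wt} that every solution
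comes from a probability vector, which completes the proof.
\hfill $\square$

\medskip
If some point has frequency at least $1-\alpha$, we speak of an \emph{exact fit}, take $\mh_\gamma$ to be that point, and set $\Vh_\gamma=0$. The
estimators are then defined for all data. They are equivariant under translations, orthogonal transformations and changes of scale.

\begin{remark}
The second term in \eqref{eq:J} is an empirical likelihood \cite{Owen}, and the passage to logarithms is the usual device of geometric programming
\cite{BV}. Scoring outliers by a trace one matrix that emphasizes the directions of large variance appears in \cite{DHL}, where the matrix is an
exponential of $V$. The hybrid equation produces a resolvent instead, as in the barrier method of \cite{BSS}.
\end{remark}

\begin{remark} \label{Rem:comp}
The estimators can be computed in polynomial time. Let $d_{\max}$ be the diameter of $Z$. Comparing \eqref{eq:coer} with
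$J(0)\le\alpha\log d_{\max}^2+\log N$ shows that a minimizer $\widehat t$ lies within distance
$R_0=N\log(Nq\,d_{\max}^2/d_{\min}^2)/(\beta-\alpha)$ of the origin. The subgradients of $J$ have norm at most $2$. By \eqref{eq:split} and Pinsker's
inequality,
\[
J(t)-J(\widehat t\,)\ \ge\ (1-2\alpha)\sum_i\widehat p_i\log(\widehat p_i/p_i)\ \ge\ (1-2\alpha)\|p-\widehat p\,\|_1^2/2 .
\]
So the ellipsoid method \cite{NY} finds $\widehat p$ to accuracy $\Delta$ in $O(N^2\log[R_0/\{(1-2\alpha)\Delta\}])$ steps. Evaluating $J$ and a
subgradient requires the spectral decomposition of $V_p$ and, for $1<\gamma<\infty$, the root $\tau$ of the monotone equation $\tau\,\tr(\Sigma^{-1})=q$.
\end{remark}

\section{Bias and breakdown properties} \label{Sec:bias}

For $\gamma\ge1$ the results are expressed through the non-decreasing function
\[
k(\phi)=\frac{\gamma q\phi}{1+(\gamma-1)q\phi},\qquad\mbox{and}\qquad K=k(1)\le\min\Big\{q,\frac{\gamma}{\gamma-1}\Big\},
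\]
with $k\equiv1$ for $\gamma=\infty$. Note that $K=q$ at the SSCM, whereas $K<2$ at $\gamma=2$.

\subsection{The threshold at $\gamma=1$}

We begin with lower bounds that hold for all weight functions. The normalization $u(q)=1$ is available whenever $\psi$ takes the value $q$, since
replacing $u(s)$ by $Cu(Cs)$ rescales $V$ and $\tau$ and leaves $\mu$ unchanged.

\begin{theorem} \label{Thrm:lower}
Let $u$ be any weight function with $u(q)=1$, and let $0<\epsilon<1/2$.
\begin{itemize}
\item[i)] If $0<\gamma<1-1/q$, then $B_s(\epsilon;\mh_\gamma)=\infty$ for $\epsilon\ge1/\{1+(1-\gamma)q\}$.
\item[ii)] If $1\le\gamma\le\infty$, then $B_s(\epsilon;\mh_\gamma)^2\ge\{1-1/(\gamma q)\}\,\epsilon\,k(\epsilon)$. In particular,
$B_s(\epsilon;\mh_1)\ge\epsilon\sqrt{q-1}$.
\end{itemize}
\end{theorem}

\noindent\emph{Proof:}
We give the construction in a form that will be used again. Let $e_1,\ldots,e_q$ be the coordinate vectors. Let $X$ contain each of the points
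$\pm\sqrt{q-1}\,e_j$, $j=2,\ldots,q$, equally often, so that $\bar x=0$ and $\sigma=1$. Let $Y$ consist of $m$ copies of $ye_1$. Any rational value of
$\epsilon_m$ in $(0,1/2)$ can be arranged. Take $\pi,\phi\in(0,1)$, put
\[
a=\frac{1+(\gamma-1)q\phi}{\gamma q}\qquad(a=\phi\mbox{ if }\gamma=\infty),
\]
and suppose $0<a<1$, as is always the case for $\gamma\ge1$. Assign the weight $\pi/\epsilon_m$ to the points of $Y$ and $(1-\pi)/(1-\epsilon_m)$ to those
of $X$. The first two equations in \eqref{eq:w} give
\[
\mu=\pi ye_1,\qquad V=(1-\pi)\,\mathrm{diag}(\pi y^2,1,\ldots,1).
\]
Now set
\[
A=\mathrm{diag}\Big(a,\frac{1-a}{q-1},\ldots,\frac{1-a}{q-1}\Big),\qquad\tau=\frac{(1-a)(1-\pi)}{1-\phi},\qquad y^2=\frac{\phi\tau}{a\pi(1-\pi)} .
\]
The first diagonal entry of $AV/\tau$ is $\phi$ and the others sum to $1-\phi$, so \eqref{eq:tr} holds. For finite $\gamma$, \eqref{eq:A} reads
$\gamma qA=I_q+(\gamma-1)qAV/\tau$. The first diagonal entries agree by the definition of $a$, and the others agree because the traces do. For
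$\gamma=\infty$ we have $V=\tau I_q$. The quantity $r_i^{\tran}Ar_i/\tau$ is constant on $X$, and
\begin{equation} \label{eq:ex}
\frac{r_i^{\tran}Ar_i}{\tau}=\frac{\phi(1-\pi)}{\pi}\ \mbox{ on }Y,\qquad\quad\|\mu\|^2=\frac{\pi\phi}{1-\phi}\cdot\frac{1-a}{a} .
\end{equation}
When $\gamma\ge1$, we have $\gamma q(1-a)=q-1+(\gamma-1)q(1-\phi)\ge(\gamma q-1)(1-\phi)$ and $\phi/a=k(\phi)$, so
\begin{equation} \label{eq:ex2}
\|\mu\|^2\ge\{1-1/(\gamma q)\}\,\pi\,k(\phi).
\end{equation}

It remains to satisfy the last equation in \eqref{eq:w}. Choose $\pi=\epsilon_m$ and $\phi=\epsilon_m/(1-\epsilon_m)$. Then all weights equal one, and
$r_i^{\tran}Ar_i/\tau=1$ on $Y$. The same holds on $X$, because the average over $Z$ is $\tr(AV)/\tau=1$. Since $u(q)=1$, we have a solution. For i), let
$\epsilon_m$ increase to $1/\{1+(1-\gamma)q\}$. Then $a\downarrow0$, and $\|\mu\|\to\infty$ by \eqref{eq:ex}. For ii), use \eqref{eq:ex2} with
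$\phi\ge\epsilon_m$, and let $\epsilon_m$ increase to $\epsilon$.
\hfill $\square$

\medskip
For the rest of the paper $u=u_\alpha$ and $1\le\gamma\le\infty$. The next theorem places no condition on the data or on the sample size.

\begin{theorem} \label{Thrm:upper}
For all $X$ and $Y$ with $\epsilon=\epsilon_m\le\alpha$,
\begin{equation} \label{eq:main}
(\alpha-\epsilon)\,\lambda_1(\Vh_\gamma)+(1-\alpha-\epsilon)\,\|\mh_\gamma-\bar x\|^2\ \le\ \alpha K\sigma^2 .
\end{equation}
Hence $B(\epsilon;\mh_\gamma)^2\le\alpha K/(1-\alpha-\epsilon)$ for $0\le\epsilon\le\alpha$, which is bounded in $q$ for every $\gamma>1$.
\end{theorem}

\noindent\emph{Proof:}
Write $\delta=\bar x-\mh_\gamma$ and $f_\epsilon=(1-\alpha-\epsilon)/(1-\epsilon)$. In an exact fit, $\mh_\gamma$ has frequency at least $f_\epsilon$ in
$X$. The Cauchy--Schwarz inequality in the direction of $\delta$ then gives $\|\delta\|^2\le(1-f_\epsilon)(\sigma^2+\|\delta\|^2)$, which is
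\eqref{eq:main} with $1$ in place of $K$. So suppose \eqref{eq:w}--\eqref{eq:A} hold.

We first note that
\begin{equation} \label{eq:M}
\lambda_1(M)\le k(\phi)\,\tau\qquad\mbox{whenever}\quad 0\le M\le V\quad\mbox{and}\quad\phi=\tr(AM)/\tau .
\end{equation}
This is immediate for $\gamma=\infty$. For finite $\gamma$ it follows from
\[
M\le\tr(AM)\,A^{-1}=q\phi\{\gamma\tau I_q-(\gamma-1)V\}\le q\phi\{\gamma\tau I_q-(\gamma-1)M\}.
\]
In particular $\lambda_1(V)\le K\tau$.

Let $p_i=w_i/N$, and let $p_i^0$ equal $1/n$ on $X$ and zero on $Y$. With $\ave$ denoting the average over $X$, put
\[
\theta=\sum_{i=1}^N\frac{(p_i^0-p_i)^2}{p_i}=\frac{\ave(1/w_i)}{1-\epsilon}-1 .
\]
Since $\delta=\sum_i(p_i^0-p_i)r_i$, the Cauchy--Schwarz inequality gives $\delta\delta^{\tran}\le\theta V$, as in the Chapman--Robbins bound \cite{CR}.
Consequently $\delta^{\tran}A\delta\le\theta\tau$ and $\|\delta\|^2\le\theta K\tau$. By \eqref{eq:wt},
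\[
(1-\epsilon)(1+\theta)=1-\alpha+\alpha\,\frac{\delta^{\tran}A\delta+\tr(AS)}{\tau}\le1-\alpha+\alpha\theta+\alpha\,\frac{\tr(AS)}{\tau}.
\]
Rearranging,
\begin{equation} \label{eq:key}
(\alpha-\epsilon)\tau+(1-\alpha-\epsilon)\theta\tau\le\alpha\,\tr(AS)\le\alpha\sigma^2 .
\end{equation}
Multiplying by $K$ gives \eqref{eq:main}.
\hfill $\square$

\medskip
Since $k(\epsilon)\ge\epsilon K$, the last two theorems show that for fixed $0<\epsilon\le\alpha$ both $B$ and $B_s$ are of exact order $\sqrt K$,
uniformly in $q$ and $\gamma\ge1$. The scatter estimator also has a lower bound which does not involve the dimension.

\begin{theorem} \label{Thrm:scatter}
Let $S>0$, $\epsilon=\epsilon_m<\alpha$, $\eta>0$ and $f<f_\epsilon=(1-\alpha-\epsilon)/(1-\epsilon)$. Suppose that no slab
$\{x:(v^{\tran}x-v^{\tran}x_0)^2<\eta\,v^{\tran}Sv\}$ contains more than a proportion $f$ of $X$. Then, for all $Y$,
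\[
\tfrac12(f_\epsilon-f)^4\eta^2\,S\ \le\ \Vh_\gamma\ \le\ \frac{\alpha K}{\alpha-\epsilon}\,\sigma^2I_q .
\]
In particular, if $X$ is in general position and $q\le(1-2\alpha)n$, then $\mh_\gamma$ and $\Vh_\gamma$ both have breakdown point at least $\alpha$.
\end{theorem}

\noindent\emph{Proof:}
The upper bound is contained in \eqref{eq:main}. There is no exact fit, since frequencies in $Z$ are at most $f(1-\epsilon)+\epsilon<1-\alpha$. The weights
average to one over $Z$ and are at most $1/(1-\alpha)$, so their average $\bar w$ over $X$ satisfies
\begin{equation} \label{eq:wbar}
\bar w\ge f_\epsilon/(1-\alpha).
\end{equation}
Let $R=\tr(AS)/\tau$, and let $v_1,\ldots,v_q$ be orthonormal eigenvectors of $A$. Then $r_i^{\tran}Ar_i/\tau$ is a convex combination of the numbers
$R\,(v_j^{\tran}r_i)^2/v_j^{\tran}Sv_j$, with coefficients not depending on $i$. Jensen's inequality and the slab condition give
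$\bar w\le f/(1-\alpha)+1/(\alpha R\eta)$. Hence $\alpha R\le(1-\alpha)/\{\eta(f_\epsilon-f)\}$.

The slab condition with $x_0=\bar x$ implies $\eta(1-f)\le1$, and so $\eta(f_\epsilon-f)\le1$. By the first inequality in \eqref{eq:key},
\[
1+\theta\le\frac{1-2\alpha+\alpha R}{1-\alpha-\epsilon}\le\frac{2-3\alpha}{(1-\epsilon)f_\epsilon\,\eta(f_\epsilon-f)}\le\frac{2}{\eta(f_\epsilon-f)^2}.
\]
For any $v$, the Cauchy--Schwarz inequality gives
\[
(1+\theta)\,v^{\tran}Vv\ge(\ave|v^{\tran}r_i|)^2\ge(1-f)^2\eta\,v^{\tran}Sv ,
\]
and the lower bound follows. If no $q+1$ points of $X$ lie on a hyperplane, the slab condition holds with $f=q/n$ for some $\eta>0$. Finally,
$q/n\le1-2\alpha<f_\epsilon$.
\hfill $\square$

\subsection{The transition for symmetric data}

For symmetric data the bias tends to zero with $\epsilon$ while $\alpha$ is held fixed, and its leading term can be found explicitly. Define
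\begin{equation} \label{eq:b}
b(\epsilon)=\frac{\epsilon\sqrt{\gamma q}}{\sqrt{1-\alpha}\,\big\{\sqrt\alpha+\sqrt{\alpha+(\gamma-1)q\epsilon}\,\big\}},
\end{equation}
with $b(\epsilon)=\sqrt{\epsilon/(1-\alpha)}$ for $\gamma=\infty$.

\begin{theorem} \label{Thrm:sym}
There is a constant $C_\alpha$, depending only on $\alpha$, such that
\[
|B_s(\epsilon;\mh_\gamma)-b(\epsilon)|\le C_\alpha\,\epsilon\,\{1+b(\epsilon)\}
\]
for all $q\ge2$, $1\le\gamma\le\infty$ and $0<\epsilon\le\min\{\alpha,1-2\alpha\}/2$.
\end{theorem}

\noindent\emph{Proof:}
All constants implied by $O(\cdot)$ depend only on $\alpha$. We first show that
\begin{equation} \label{eq:var}
b(\epsilon)^2=\sup\{\pi\,k(\phi)\,:\,\pi,\phi>0,\ (1-\alpha)\pi+\alpha\phi=\epsilon\}.
\end{equation}
This is clear for $\gamma=\infty$. Otherwise, with $s=\phi/\pi$ and $\alpha'=\alpha+(\gamma-1)q\epsilon$,
\[
\pi\,k(\phi)=\frac{\gamma q\epsilon^2s}{(1-\alpha+\alpha s)(1-\alpha+\alpha's)},
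\]
which attains its maximum $b(\epsilon)^2$ at $s=(1-\alpha)/\sqrt{\alpha\alpha'}$. Allowing $\phi=0$ does not change the supremum. Since $b$ is continuous
and increasing, it suffices below to consider $\epsilon=\epsilon_m$.

For the lower bound, take $(\pi,\phi)$ as in \eqref{eq:var}, and note that $\pi+\phi<\epsilon/\alpha\le1$. Apply the construction in the proof of Theorem
\ref{Thrm:lower} with $\phi/(1-\pi)$ in place of $\phi$. By \eqref{eq:ex}, $r_i^{\tran}Ar_i/\tau=\phi/\pi$ on $Y$, so \eqref{eq:wt} holds on $Y$. The left
side of \eqref{eq:wt} averages to one over $Z$ and is constant on $X$, so \eqref{eq:wt} holds on $X$ too. All frequencies are below $1/2$, and thus we have
found the estimator. By \eqref{eq:ex2} and \eqref{eq:var},
\[
B_s(\epsilon;\mh_\gamma)\ge\{1-1/(\gamma q)\}\,b(\epsilon)=b(\epsilon)-O(\epsilon).
\]

For the upper bound, let $X$ be symmetric and $Y$ arbitrary. The restriction on $\epsilon$ gives $2f_\epsilon-1\ge(1-2\alpha)/2>0$. In an exact fit,
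$\mh_\gamma$ therefore has frequency above $1/2$ in $X$, and equals $\bar x$ by symmetry. Otherwise, summing over $Y$, put
\[
\pi=\sum_Yp_i,\qquad g=\sum_Yp_ir_i,\qquad M=\sum_Yp_ir_ir_i^{\tran},\qquad\phi=\tr(AM)/\tau .
\]
By \eqref{eq:wt}, $(1-\alpha)\pi+\alpha\phi=\epsilon$. Also $gg^{\tran}\le\pi M$, and $\tau\le\alpha\sigma^2/(\alpha-\epsilon)$ by \eqref{eq:key}. So
\eqref{eq:M} and \eqref{eq:var} give
\begin{equation} \label{eq:g}
\|g\|\le b(\epsilon)\sqrt\tau\le\{1+O(\epsilon)\}\,b(\epsilon)\,\sigma,\qquad g^{\tran}Ag/\tau\le\pi\phi=O(\epsilon^2).
\end{equation}

It remains to compare $\delta=\bar x-\mh_\gamma$ with $g$. For a point $\bar x+\xi$ of $X$, let
\[
D=\frac{\delta^{\tran}A\delta}{\tau},\quad Q=\frac{\xi^{\tran}A\xi}{\tau},\quad L=\frac{\delta^{\tran}A\xi}{\tau},\quad
E=1-\alpha+\alpha D+\alpha Q,\quad\zeta=\frac{2\alpha L}{E}.
\]
From $L^2\le DQ$ and $E^2\ge4(1-\alpha+\alpha D)\alpha Q$ we get
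\begin{equation} \label{eq:zeta}
\zeta^2\le\frac{\alpha D}{1-\alpha+\alpha D}.
\end{equation}
The weight of this point is $1/\{E(1+\zeta)\}=\omega(1-\zeta)$, where $\omega=1/\{E(1-\zeta^2)\}$. As functions of $\xi$, $\omega$ is even and $\zeta$ is
odd. Thus $\omega$ is the mean of the weights of $\bar x\pm\xi$, so $\omega\le1/(1-\alpha)$ and $\ave(\omega)=\bar w$. The location equation in
\eqref{eq:w} becomes
\begin{equation} \label{eq:loc}
\bar w\,\delta-\ave(\omega\zeta\xi)=-g/(1-\epsilon).
\end{equation}
Multiplying by $\delta^{\tran}A/\tau$ and using \eqref{eq:g} gives $\ave\{\omega(D-\zeta L)\}\le O(\epsilon)\sqrt D$. On the other hand, by $L^2\le DQ$ and
then \eqref{eq:zeta},
\[
D-\zeta L\ge D\Big(1-\frac{2\alpha Q}{E}\Big)=D\Big\{\frac{2(1-\alpha+\alpha D)}{E}-1\Big\}\ge D\{2(1-\alpha)\omega-1\}.
\]
Since $\ave(\omega^2)\ge\bar w^2$, and \eqref{eq:wbar} holds for every solution,
\[
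\ave\{\omega(D-\zeta L)\}\ge D\bar w\{2(1-\alpha)\bar w-1\}\ge Df_\epsilon(2f_\epsilon-1)\ge D(1-2\alpha)/4 .
\]
Hence $\sqrt D=O(\epsilon)$, and by \eqref{eq:zeta} $|\zeta|=O(\epsilon)$ at every point of $X$. As $\ave|v^{\tran}\xi|\le\sigma$ for unit vectors $v$, it
follows that $\|\ave(\omega\zeta\xi)\|\le O(\epsilon)\sigma$. Finally $(1-\epsilon)\bar w=1-\pi=1-O(\epsilon)$, so \eqref{eq:loc} and \eqref{eq:g} give
$\|\delta\|\le[\{1+O(\epsilon)\}b(\epsilon)+O(\epsilon)]\,\sigma$.
\hfill $\square$

\begin{remark}
The relative error in Theorem \ref{Thrm:sym} is $O\{\sqrt\epsilon+(\gamma q)^{-1/2}\}$, and the transition is governed by the single number
$(\gamma-1)q\epsilon$. When it is small, $b(\epsilon)$ is proportional to $\epsilon\sqrt{\gamma q}$. When it is large, $b(\epsilon)$ is close to
$[\gamma\epsilon/\{(\gamma-1)(1-\alpha)\}]^{1/2}$, in which $q$ no longer appears. Moreover $b(\epsilon)^2\le\epsilon k(\epsilon)/\{\alpha(1-\alpha)\}$ and
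$\epsilon^2\le\epsilon k(\epsilon)$. So, by Theorem \ref{Thrm:lower}, no other weight function lowers $B_s$ in this range by more than a factor depending
only on $\alpha$.
\end{remark}

\subsection{Optimality of the endpoint}

The next theorem compares $\mh_\infty$ with all location statistics, whether or not they are equivariant or computable.

\begin{theorem} \label{Thrm:opt}
Let $T$ be any location statistic with $B(\alpha;T)<\infty$. Then, in every dimension and for all $0\le\epsilon\le\alpha$,
\[
B(\epsilon;T)\ \ge\ B(\epsilon;\mh_\infty)=\sqrt{\frac{\alpha}{1-\alpha-\epsilon}} .
\]
\end{theorem}

\noindent\emph{Proof:}
Theorem \ref{Thrm:upper} with $K=1$ bounds $B(\epsilon;\mh_\infty)$ above by the stated value. It is therefore enough to prove the lower bound for every
$T$, including $\mh_\infty$. Take rational numbers $0<\alpha_0\le\alpha$ and $0\le\epsilon_0\le\epsilon$. Let $Z$ consist of the points $0$ and $e_1$ with
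frequencies $1-\alpha_0$ and $\alpha_0$, where $\epsilon_0N$ is an integer. If the zeros are regarded as the good data, then $\sigma=0$, and so
$B(\alpha;T)<\infty$ forces $T(Z)=0$. Now regard $\epsilon_0N$ of the zeros as the contamination instead. Then $\bar x=fe_1$ and $\sigma^2=f(1-f)$, with
$f=\alpha_0/(1-\epsilon_0)$. Hence $B(\epsilon;T)^2\ge f/(1-f)=\alpha_0/(1-\alpha_0-\epsilon_0)$. Let $\alpha_0\to\alpha$ and $\epsilon_0\to\epsilon$.
\hfill $\square$

\medskip
At its right end, $\epsilon=\alpha$, the curve takes the value $\sqrt{\epsilon/(1-2\epsilon)}$ familiar from two-point lower bounds for a known level of
contamination \cite{ZJS}. The point of Theorem \ref{Thrm:opt} is that one estimator is best along the entire curve. Once the amount of contamination to be
resisted is fixed, there is no trade-off between the maximum bias at small and at large $\epsilon$.

\begin{remark} \label{Rem:median}
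The choice $\gamma=\infty$ and $\alpha=1/2-1/(4N)$ gives a multivariate median with no tuning constant. By \eqref{eq:main} it satisfies
\[
\|\mh_\infty-\bar x\|\le\frac{\sigma}{\sqrt{1-2\epsilon_m}}\qquad\mbox{for all }\epsilon_m<1/2,
\]
which is the bound that Cantelli's inequality gives for the univariate median. Letting $\alpha\uparrow1/2$ in Theorem \ref{Thrm:opt} shows that no statistic
with $B$ finite on $[0,1/2)$ improves on it at any $\epsilon$. For $m=0$ it extends the mean--median inequality of \cite{HS} to all dimensions, with
$\lambda_1(S)$ in place of the $\tr S$ that appears in the usual bound for the spatial median.
\end{remark}

\begin{remark}
Suppose a proportion $\epsilon$ of the good data is replaced, rather than added to. The remaining good points have covariance matrix at most
$S/(1-\epsilon)$, and their mean is within $\sigma\sqrt{\epsilon/(1-\epsilon)}$ of $\bar x$. The median of Remark \ref{Rem:median} then has error at most
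$\sigma\{\sqrt\epsilon+(1-2\epsilon)^{-1/2}\}/\sqrt{1-\epsilon}$. As $\epsilon\to1/2$ this is the optimal order found in \cite{CSS}, obtained here with
neither $\epsilon$ nor $\sigma$ as an input. We do not claim that the constant is optimal under replacement; see \cite{GHP} for sharp constants as
$\epsilon\to0$.
\end{remark}

\section{Concluding Remarks} \label{Sec:conclude}

Within the full hybrid family, the SSCM is the member at which outliers neither hide nor expose themselves through their effect on the shape of $V$. This
suffices for a high breakdown point. A dimension-free bias requires going past it, although any fixed $\gamma>1$ will do. For example, at $\gamma=2$ the
maximum bias $B$ is within a factor $\sqrt2$ of the optimum for all $q$ and all $\epsilon\le\alpha$.

The price is paid by the scatter estimate. The bound $\Vh_\gamma\le K\tau I_q$ compresses its large eigenvalues, so, like the SSCM, $\Vh_\gamma$ should not
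be read as a consistent estimator of shape. Also, our optimality statements concern worst cases over data with bounded covariance, and estimators designed
for the normal model can have a smaller bias there. We have not studied the asymptotic efficiency of $\mh_\gamma$. Finally, the ordinary reweighting
iteration need not keep $\Sigma$ positive definite when $\gamma>1$. Remark \ref{Rem:comp} shows that the estimators are tractable, but a fast algorithm
for large samples remains to be developed.

\end{document}
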